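\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Speed Limit for Single-Trajectory Q-Learning\\
and the Exploration That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee bounds the transient error of Q-learning with step-size $\alpha$ by the joint
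spectral radius (JSR) of a switching linear system. We determine how fast this
rate can be when the data come from one trajectory. Write the JSR as
$1-\alpha/\tau$. Let $n$ be the number of state-action pairs, $H=1/(1-\gamma)$
the horizon, and $\Delta$ the diameter. On every communicating Markov decision
process, every behavior policy has $\tau\ge nH$, and one explicit policy has
$\tau\le n(H+\Delta)$. The lower bound has an exact counterpart for the sampled
algorithm that holds on every sample path. The upper bound is asymptotically
sharp in the worst case, including its constant, even against adaptive
exploration. A model-free exploration rule attains it as $\alpha\downarrow0$.
With this rule, standard Q-learning reaches accuracy $\varepsilon$ in
$\widetilde O(n\Delta H^3/\varepsilon^2+n\Delta^3)$ steps.
\end{abstract}

\section{Introduction}
The speed of Q-learning~\cite{watkins} in a discounted Markov decision process
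(MDP) depends on how often each state-action pair is updated. Finite-time
analyses usually measure this by the smallest sampling frequency
$d_{\min}$~\cite{qu,lihu,licai}. With horizon $H=1/(1-\gamma)$ and step-size
$\alpha$, the resulting transient is governed by the row-sum rate
$1-\alpha d_{\min}/H$. The sharp sample bound of Li et al.~\cite{licai} has
leading term $\widetilde O(H^4/(d_{\min}\varepsilon^2))$, and Peng~\cite{peng}
gives bounds that involve hitting times of the behavior chain. The lower bounds
in these two papers concern specially constructed MDPs. Devraj and
Meyn~\cite{devraj} trace slow convergence to an eigenvalue of order $1-\gamma$ in
the linearized dynamics.

Lee~\cite{lee} writes the error as a switching linear system (SLS) and replaces
the row-sum rate by the joint spectral radius (JSR) of that system; see
also~\cite{leesign}. His bounds have the same JSR transient under i.i.d.\ and
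Markovian observation, and an example shows that the JSR can beat the row-sum
rate. The sampling distribution is taken as given. This leaves open how much the
JSR can gain, and which behavior policy gains the most.

This paper answers both questions for a single trajectory. Write the JSR as
$1-\alpha/\tau$, let $n$ be the number of state-action pairs, and let $\Delta$ be
the diameter. We prove that, on \emph{every} communicating MDP,
\begin{equation}\label{eq:main}
  nH\ \le\ \inf_{\text{behavior policies}}\tau\ \le\ n(H+\Delta).
\end{equation}
The left side says that a trajectory never beats uniform i.i.d.\ sampling. Other
i.i.d.\ distributions can beat it by an unbounded factor. The right side says
that the cost of navigation is \emph{added} to the horizon. In the row-sum rate
the two are multiplied: $H/d_{\min}$ can be of order $nH\Delta$ for every
behavior policy.

We first derive~\eqref{eq:main} from a two-sided formula for the JSR. We then
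prove lower bounds for the sampled algorithm itself. One holds on every sample
path and is exact for every step-size. The other shows that no adaptive
exploration improves on $n(H+\Delta)$ in the worst case, up to a factor $1-o(1)$.
Last, we attain this rate without knowing the MDP and derive a finite-time bound
that contains neither $d_{\min}$ nor a mixing time.

Several tools are borrowed. The optimal policy is a Kiefer--Wolfowitz
design~\cite{kw}. Such designs over occupancy measures appear in reward-agnostic
exploration~\cite{liyan}, and our coverage coefficient is a stationary version of
the $L_1$-coverage of~\cite{amortila}. The model-free rule is a restarted,
small-step version of the action-penalty Q-learning of Koenig and
Simmons~\cite{koenig}. Their analysis of deterministic domains tracks the sum of
the table minus the value of the current state. We use that potential for the
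upper bound and a weighted logarithmic version for the lower bounds. To our
knowledge, the resulting limits on the rate of Q-learning, and their attainment,
are new.

Two restrictions apply throughout. All pairs share one constant step-size, as
in~\cite{lee}. Also, the rate we study is, like the JSR, uniform over rewards and
initial tables. For a particular reward, convergence near $Q^*$ can be faster.

\section{Preliminaries}
\subsection{Notation}
Inequalities and absolute values of vectors are entrywise, $\one$ is the all-ones
vector, and $\spn(u):=\max u-\min u$. We often write $i$ for a state-action pair
$(s,a)$. For a table $Q$ indexed by pairs, $V_Q(s):=\max_aQ(s,a)$. The symbol
$\widetilde O$ hides logarithmic factors. When a recursion displays one entry of
a table, the other entries do not change in that step.

\subsection{Discounted Markov decision processes and diameter}
An MDP has finite state and action sets $\calS$ and $\calA$, a kernel
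$P(s'\mid s,a)$, rewards $r(s,a,s')$, and a discount factor $\gamma\in(0,1)$. Put
\[
  n:=|\calS||\calA|,\qquad H:=\frac1{1-\gamma},\qquad
  P_{s,a}u:=\sum_{s'}P(s'\mid s,a)u(s').
\]
The optimal Q-function is $Q^*$, and $V^*:=V_{Q^*}$. The diameter $\Delta$ is the
maximum over $s\ne s'$ of the least expected time in which a policy can reach
$s'$ from $s$~\cite{jaksch}.

\begin{assumption}
We have $\alpha\in(0,1)$ and $|\calS|\ge2$, and the MDP is communicating, that
is, $\Delta<\infty$.
\end{assumption}
The Markovian result of~\cite{lee} assumes an irreducible behavior chain, which
already forces $\Delta<\infty$. We use the diameter through a standard fact.

\begin{lemma}\label{lem:span}
If $c\ge0$ and $u(s)\le c+P_{s,a}u$ for all $(s,a)$, then $\spn(u)\le c\Delta$.
\end{lemma}
\begin{proof}
Follow a policy that reaches $s'$ from $s$ in expected time at most $\Delta$.
Along it, $u(s_k)+ck$ is a submartingale with bounded increments. Optional
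stopping gives $u(s)\le u(s')+c\Delta$.
\end{proof}

\subsection{Q-learning setting}
A \emph{behavior rule} chooses $a_k$ from the history, possibly at random and
with full knowledge of the MDP. Then $s_{k+1}\sim P(\cdot\mid s_k,a_k)$. With
$X_k:=(s_k,a_k)$ and $r_{k+1}:=r(s_k,a_k,s_{k+1})$, the algorithm is
\begin{equation}\label{eq:ql}
  Q_{k+1}(X_k)=(1-\alpha)Q_k(X_k)+\alpha\bigl(r_{k+1}+\gamma V_{Q_k}(s_{k+1})\bigr).
\end{equation}
A \emph{behavior policy} is a rule $a_k\sim b(\cdot\mid s_k)$ with $b>0$. Its
chain is irreducible, and its stationary distribution is a positive point of
\[
  \Omega:=\Bigl\{\nu\ge0:\ \sum_i\nu(i)=1,\ \
  \sum_{a}\nu(s',a)=\sum_i\nu(i)P(s'\mid i)\ \text{ for all }s'\Bigr\}.
\]
Conversely, each positive $d\in\Omega$ is stationary for
$b(a\mid s)\propto d(s,a)$. Under i.i.d.\ observation, pairs are instead drawn
independently from an arbitrary positive distribution $d$.

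Let $\Lambda_k$ be the $\ell_\infty$ Lipschitz constant of the map
$Q_0\mapsto Q_k$, with the realized trajectory held fixed. It measures how much
of the initial table can survive $k$ steps. Let $U_k$ be the iterate
of~\eqref{eq:ql} on that trajectory with zero rewards and $U_0=\one$. A similar
table serves as a visit counter in~\cite{dora}.

\begin{lemma}\label{lem:lip}
For any rewards, $\Lambda_k=\|U_k\|_\infty\le1$.
\end{lemma}
\begin{proof}
Since $|V_Q-V_{Q'}|\le V_{|Q-Q'|}$, induction gives
$|Q_k-Q_k'|\le\|Q_0-Q_0'\|_\infty U_k$ and $0<U_k\le\one$. If $Q_0=c\one$ and
$Q_0'=0$, then $(Q_k-Q_k')/c\to U_k$ as $c\to\infty$.
\end{proof}

\subsection{Switching linear system (SLS)}
For a positive distribution $d$, let $D:=\diag(d)$. For $\pi:\calS\to\calA$, let
$(\Pi^\pi Q)(s):=Q(s,\pi(s))$. The switching family of~\cite{lee} and its JSR are
\[
  \calM_\alpha:=\{M_\pi:=I-\alpha D+\alpha\gamma DP\Pi^\pi\}_\pi,\qquad
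  \rho(\calM_\alpha):=\lim_{k\to\infty}\max_{\pi_1,\dots,\pi_k}
  \|M_{\pi_k}\cdots M_{\pi_1}\|^{1/k}.
\]
\begin{definition}
The relaxation time of $d$ is $\tau(d):=\alpha/(1-\rho(\calM_\alpha))$.
\end{definition}

\section{Coverage representation of the JSR}
We start from a variational formula of a kind that is standard for nonnegative
matrix families~\cite{blondel}.

\begin{lemma}\label{lem:cw}
The relaxation time does not depend on $\alpha$. Its reciprocal is the supremum
of the numbers $\lambda>0$ for which some positive $u\in\R^{\calS}$ satisfies
\begin{equation}\label{eq:feas}
  \frac{\gamma P_{s,a}u}{u(s)}\le1-\frac{\lambda}{d(s,a)}\qquad\text{for all }(s,a).
\end{equation}
\end{lemma}
\noindent See Appendix~\ref{app:cw} for the proof. The choice $u=\one$ gives the
row-sum bound $\tau(d)\le H/d_{\min}$. A sharper quantity is the \emph{coverage
coefficient}
\[
  \kappa(d):=\max_{\nu\in\Omega}\sum_i\frac{\nu(i)}{d(i)}.
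\]
It charges a rarely sampled pair only as often as some policy can visit it.

\begin{theorem}\label{thm:cov}
For every positive distribution $d$,
\[
  \kappa(d)H\le\tau(d)\le\kappa(d)(H+\Delta).
\]
\end{theorem}
\noindent See Appendix~\ref{app:cov} for the proof. Together with the row-sum
bound, it shows that uniform sampling has $\tau=nH$. We next optimize over
behavior policies. The \emph{balanced policy} is the one with stationary
distribution
\[
  d^\circ:=\argmax_{d\in\Omega}\sum_i\log d(i).
\]
This maximizer is unique and positive, and it depends only on $P$.

\begin{theorem}\label{thm:stat}
Every behavior policy satisfies
\[
  \rho(\calM_\alpha)\ge1-\frac{\alpha(1-\gamma)}{|\calS||\calA|},
  \qquad\text{that is,}\qquad\tau(d)\ge nH.
\]
The balanced policy satisfies $\tau(d^\circ)\le n(H+\Delta)$. It is the only
fixed behavior policy with $\tau(d)/(nH)\to1$ as $\gamma\uparrow1$.
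\end{theorem}
\begin{proof}
This is the argument of Kiefer and Wolfowitz~\cite{kw}. First-order optimality
gives $\sum_i(\nu(i)-d^\circ(i))/d^\circ(i)\le0$ for all $\nu\in\Omega$, so
$\kappa(d^\circ)=n$. For any other positive $d\in\Omega$, the
arithmetic-geometric mean inequality gives
\[
  \kappa(d)\ge\sum_i\frac{d^\circ(i)}{d(i)}
  \ge n\Bigl(\prod_i\frac{d^\circ(i)}{d(i)}\Bigr)^{1/n}>n.
\]
Now apply Theorem~\ref{thm:cov}.
\end{proof}

The rate in the Markovian bound of~\cite[Theorem~4]{lee} is therefore never
better than $1-\alpha/(nH)$. When $H\gg\Delta$, the balanced policy nearly reaches
this value, however small its $d_{\min}$ is. The limit is specific to
trajectories.

\begin{proposition}\label{prop:iid}
For given $|\calS|$, $|\calA|$ and $\gamma$, the infimum of $\tau(d)$ over all
MDPs and all positive distributions $d$ is $|\calA|(H+|\calS|-1)$.
\end{proposition}
\noindent See Appendix~\ref{app:iid} for the proof. Thus i.i.d.\ sampling can
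beat $nH$ by a factor of order $\min\{|\calS|,H\}$, and by no more.

\section{Lower bounds under arbitrary exploration}
The JSR describes averaged dynamics under a fixed policy. The sampled algorithm
might still do better through adaptive exploration, a large step-size, or a
lucky trajectory. The next theorem gives the exact limit of all three.

\begin{theorem}\label{thm:path}
Let $z$ be the unique root in $(0,1)$ of
\[
  z^n=1-\alpha+\alpha\gamma z.
\]
For every MDP, every sequence $X_0,X_1,\dots$, and every $k\ge0$,
\[
  \Lambda_k\ge z^k\ge\exp\Bigl(-\frac{\alpha k}{(1-\alpha)nH}\Bigr).
\]
For all $|\calS|$ and $|\calA|$, there are a deterministic MDP and a trajectory
of it with $\Lambda_k\le z^{k-n+1}$ for all $k$.
\end{theorem}
\noindent See Appendix~\ref{app:path} for the proof. The theorem also bounds the
error itself. If $r\equiv-1$ and $Q_0=0$, then $Q_k-Q^*=HU_k$, so
\[
  \|Q_k-Q^*\|_\infty\ge z^k\|Q_0-Q^*\|_\infty
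\]
for every kernel and every sample path. For arbitrary rewards in $[0,1]$ and the
optimistic table $Q_0=H\one$, monotonicity gives $Q_k\ge HU_k$. In that case
$\|Q_k-Q^*\|_\infty\ge Hz^k-\|Q^*\|_\infty$.

We next show that the diameter term in~\eqref{eq:main} is needed.

\begin{theorem}\label{thm:diam}
Let $|\calS|,|\calA|\ge2$, $t:=\lceil\log_{|\calA|}|\calS|\rceil$, and
$\Delta_0>2t+2$. Put
\[
  N:=(|\calS|-1)(|\calA|-1)+1,\qquad
  \tau_0:=N\Bigl(1-\frac{2t+2}{\Delta_0}\Bigr)^2(H+\Delta_0).
\]
There is a kernel of diameter at most $\Delta_0$ such that, for all $\gamma$ and
$\alpha$:
\begin{enumerate}[(i)]
\item every behavior policy has $\tau(d)\ge\tau_0$ and
$1/d_{\min}\ge N(\Delta_0-2t-1)$;
\item every behavior rule satisfies, almost surely,
\[
  \liminf_{k\to\infty}\frac1k\log\Lambda_k\ge
  -\frac{1+\alpha}{1-\alpha}\cdot\frac{\alpha}{\tau_0}.
\]
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:diam} for the proof. We always have $N\ge n/2$.
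Moreover, $\tau_0=(1-o(1))\,n(H+\Delta_0)$, uniformly in $\gamma$, as $|\calS|$,
$|\calA|$ and $\Delta_0/t$ grow. Hence the upper bound in~\eqref{eq:main} cannot
be multiplied by any constant below one. On these instances the row-sum time
$H/d_{\min}$ is at least of order $nH\Delta_0$ for every policy. The JSR of the
balanced policy improves on it by a factor of order $\min\{H,\Delta_0\}$.

\section{Finite-time error bound under model-free exploration}
Computing the balanced policy requires $P$. The following rule does not. It keeps
one extra table and has one parameter $B\ge4$.

\begin{definition}[Penalty rule]
Time is divided into phases. Each phase starts with the table $C=0$ and repeats
\[
  a_k\in\argmin_aC_k(s_k,a),\qquad
  C_{k+1}(X_k)=(1-\alpha)C_k(X_k)+\alpha\Bigl(1+\min_aC_k(s_{k+1},a)\Bigr)
\]
until an entry of $C$ is at least $B$. The trajectory and the table $Q$ continue
across phases without being reset.
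\end{definition}

We show in Appendix~\ref{app:phase} that every phase lasts at most
\[
  \ell:=\frac{nB}{\alpha(1-\alpha)}
\]
steps, and that with high probability all entries of $C$ rise together. This
forces Q-learning on the same trajectory to forget its initial table.

\begin{theorem}\label{thm:free}
Under the penalty rule with $B=\alpha^{-1/6}$, almost surely,
\[
  \limsup_{k\to\infty}\frac1k\log\Lambda_k\le-(1-o(1))\frac{\alpha}{n(H+\Delta)}.
\]
Here $o(1)$ is deterministic and tends to zero as $\alpha\downarrow0$, at a speed
that depends only on $n$ and $\Delta$.
\end{theorem}
\noindent See Appendix~\ref{app:free} for the proof. This rule uses no knowledge
of $P$, $r$, $\gamma$ or $\Delta$. For small $\alpha$, it matches
Theorem~\ref{thm:path} on every MDP up to the factor $1+\Delta/H$, and it matches
Theorem~\ref{thm:diam} in the worst case. The gain persists when noise is taken
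into account.

\begin{theorem}\label{thm:finite}
Let $0\le r\le1$, $0\le Q_0\le H\one$, and $\varepsilon,\delta\in(0,1)$. Use the
penalty rule with $B\ge5(H+\Delta)$. Put $J:=\lceil\log_2(H/\varepsilon)\rceil$
and $\iota:=\log(6n\ell J/\delta)$, and suppose that
\[
  \alpha\iota\le\min\Bigl\{\frac1{8B^2},\
  \frac{\varepsilon^2}{3600H^2\min\{H,\Delta\}}\Bigr\}.
\]
With probability at least $1-\delta$, the table at the end of the $J$th phase
satisfies $\|Q-Q^*\|_\infty\le\varepsilon$. This takes at most $J\ell$ steps. For
$B=5(H+\Delta)$ and the largest admissible $\alpha$,
\[
  J\ell=\widetilde O\Bigl(\frac{n\Delta H^3}{\varepsilon^2}+n\Delta^3\Bigr).
\]
\end{theorem}
\noindent See Appendix~\ref{app:finite} for the proof. The tuning here requires
$\Delta$, or an upper bound used in its place.

On the instances of Theorem~\ref{thm:diam} with $\Delta_0\ge4t+4$, the bound
of~\cite{licai} is at least of order $n\Delta_0H^4/\varepsilon^2$ for every
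behavior policy. Our leading term is smaller by a factor $H$. Exploration
contributes $\min\{H,\Delta_0\}$ to this factor, and the rest comes from
$\spn(V^*)\le\Delta$. The same leading term follows from model-based sample
collection~\cite{tarbouriech} combined with a minimax-optimal
estimator~\cite{azar}; Theorem~\ref{thm:finite} obtains it with the plain
update~\eqref{eq:ql} and two tables. We do not claim that this sample bound is
optimal. Our matching lower bounds concern the transient rate.

\section{Numerical illustration}
The example in~\cite[Section~6]{lee} has $H=10$, $\Delta=2$ and
$\kappa(d)=0.5/0.1+0.5/0.4=6.25$. Theorem~\ref{thm:cov} gives
$62.5\le\tau\le75$. The finite-product estimates reported there correspond to
$\tau\approx64.9$, and the row-sum bound is $100$.

A second example shows that the row-sum rate can select a poor policy. Take two
states, two actions and $\gamma=0.999$. In state $1$, action $1$ stays, while
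action $2$ moves to state $2$ with probability $0.01$ and otherwise stays. In
state $2$, both actions move to state $1$. Then $\Delta=100$, and stationarity
means $d(2,1)+d(2,2)=d(1,2)/100$. We list pairs in the order
$(1,1),(2,1),(1,2),(2,2)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Behavior policy & $d$ & Row-sum time $H/d_{\min}$ & $\tau(d)$\\
\midrule
Maximizer of $d_{\min}$ & $(1,1,200,1)/203$ & $203{,}000$ & $203{,}000$\\
Balanced & $(202,3,600,3)/808$ & $\approx269{,}333$ & in $[4{,}000,\ 4{,}400]$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, the point mass at $(1,1)$ lies in $\Omega$, so $\kappa(d)=203$
and the row-sum bound is exact. The second row follows from
Theorem~\ref{thm:stat}. The balanced policy has the worse row-sum rate, yet its
relaxation time is more than $46$ times shorter.

\section{Conclusion}
On a single trajectory, the relaxation time of Q-learning is at least
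$|\calS||\calA|/(1-\gamma)$ on every MDP. Suitable exploration exceeds this limit
by at most $|\calS||\calA|\Delta$, and that excess is unavoidable in the worst
case. These statements hold for the JSR and, as $\alpha\downarrow0$, for the
sampled algorithm under arbitrary exploration. A better reward-uniform rate
requires changing the algorithm, for example through replay or pair-dependent
step-sizes.

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:cw}}\label{app:cw}
Suppose that~\eqref{eq:feas} holds, and put $v(s,a):=u(s)$. Then
$M_\pi v\le(1-\alpha\lambda)v$ for every $\pi$. The matrices $M_\pi$ are
nonnegative, so each has induced norm at most $1-\alpha\lambda$ for the norm
$\max_i|x(i)|/v(i)$. Hence $\rho(\calM_\alpha)\le1-\alpha\lambda$. In particular,
$u=\one$ shows that $\rho(\calM_\alpha)<1$.

Conversely, let $\rho(\calM_\alpha)<\beta<1$, and define
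$Tv:=(I-\alpha D)v+\alpha\gamma DPV_v$. This map is continuous, subadditive and
positively homogeneous, and it preserves nonnegativity. Also $Tv=M_\pi v$ for a
policy $\pi$ that is greedy for $v$. Thus $T^k\one$ is a product of $k$ modes
applied to $\one$, and
\[
  v:=\sum_{k\ge0}\beta^{-k}T^k\one
\]
converges to a positive vector. It satisfies
$Tv\le\sum_k\beta^{-k}T^{k+1}\one\le\beta v$. With $u:=V_v$, this gives
\[
  \frac{\gamma P_{s,a}u}{u(s)}\le\frac{\gamma P_{s,a}u}{v(s,a)}
  \le1-\frac{1-\beta}{\alpha d(s,a)}.
\]
So $\lambda=(1-\beta)/\alpha$ is feasible. Let $\beta\downarrow\rho(\calM_\alpha)$.
\qed

\section{Proof of Theorem~\ref{thm:cov}}\label{app:cov}
\emph{Lower bound.} Let $(\lambda,u)$ satisfy~\eqref{eq:feas}, and let
$\nu\in\Omega$. Average~\eqref{eq:feas} over $\nu$ and use $x\ge1+\log x$:
\[
  1-\lambda\sum_i\frac{\nu(i)}{d(i)}
  \ge\gamma\sum_{s,a,s'}\nu(s,a)P(s'\mid s,a)\bigl(1+\log u(s')-\log u(s)\bigr)
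  =\gamma.
\]
The logarithms cancel because $s$ and $s'$ have the same marginal. Therefore
$\lambda\kappa(d)\le1-\gamma$.

\emph{Upper bound.} Write $\kappa=\kappa(d)$. The dual of the linear program
defining $\kappa$ provides $h\in\R^{\calS}$ with
\[
  \kappa+h(s)-P_{s,a}h\ge1/d(s,a)\qquad\text{for all }(s,a).
\]
Shift $h$ so that $\min h=0$. Lemma~\ref{lem:span}, applied to $-h$, gives
$\max h\le\kappa\Delta$. Put $u:=\kappa H\one+h$. Since $h\ge0$,
\[
  u(s)-\gamma P_{s,a}u=\kappa+h(s)-\gamma P_{s,a}h\ge1/d(s,a).
\]
Dividing by $u(s)\le\kappa(H+\Delta)$ gives~\eqref{eq:feas} with
$\lambda=1/(\kappa(H+\Delta))$.\qed

\section{Proof of Proposition~\ref{prop:iid}}\label{app:iid}
Condition~\eqref{eq:feas} implies $d(s,a)\ge\lambda$ at every pair. At a state
that minimizes $u$, its left side is at least $\gamma$, so $d(s,a)\ge\lambda H$.
Summing over pairs gives $1\ge\lambda|\calA|(H+|\calS|-1)$.

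For the converse, take a small $\eta>0$. Let every pair move to each state
$s'\ne1$ with probability $\eta^2$, and otherwise to state $1$. Put $u(1)=1$ and
$u(s)=1/\eta$ for $s\ne1$. As $\eta\downarrow0$, we have $P_{s,a}u\to1$. Hence
$f(s,a):=(1-\gamma P_{s,a}u/u(s))^{-1}$ tends to $H$ for $s=1$ and to $1$
otherwise. For $d\propto f$, Lemma~\ref{lem:cw} gives
$\tau(d)\le\sum_if(i)\to|\calA|(H+|\calS|-1)$.\qed

\section{A logarithmic potential along trajectories}
Both sample-path lower bounds use the fact that the state read in one step is the
state updated in the next.

\begin{lemma}\label{lem:pot}
Fix numbers $y(i)>0$, and define
\[
  \omega(i):=\frac{1-\alpha+\alpha y(i)}{\alpha y(i)}>1,\qquad
  \Psi_k:=\sum_i\omega(i)\log U_k(i)-\log V_{U_k}(s_k).
\]
Then $\Psi_0=0$ and $\Psi_k\le\bigl(\sum_i\omega(i)-1\bigr)\log\Lambda_k$. With
$y=y(X_k)$ and $\omega=\omega(X_k)$, every step satisfies
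\begin{equation}\label{eq:step}
  \Psi_{k+1}-\Psi_k\ \ge\ \omega\log(1-\alpha+\alpha y)+\log\frac\gamma y
  \ \ge\ 1-\frac1y+\log\frac\gamma y.
\end{equation}
A step with $s_{k+1}=s_k$ also satisfies
\begin{equation}\label{eq:loop}
  \Psi_{k+1}-\Psi_k\ge\omega\log(1-\alpha+\alpha\gamma).
\end{equation}
\end{lemma}
\begin{proof}
The number $V_{U_k}(s_k)$ is an entry of $U_k$. So $\Psi_k$ is a combination of
the numbers $\log U_k(i)$ with nonnegative weights of total $\sum_i\omega(i)-1$.
With Lemma~\ref{lem:lip}, this proves the bound on $\Psi_k$.

The function $x\mapsto\log(1-\alpha+\alpha e^x)$ is convex and has slope
$1/\omega$ at $\log y$. Hence, for all $q>0$,
\begin{equation}\label{eq:tan}
  \omega\log(1-\alpha+\alpha q)\ge\omega\log(1-\alpha+\alpha y)+\log(q/y).
\end{equation}
Put $q:=\gamma V_{U_k}(s_{k+1})/V_{U_k}(s_k)$. Because
$U_k(X_k)\le V_{U_k}(s_k)$, the update multiplies $U_k(X_k)$ by at least
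$1-\alpha+\alpha q$.

If $s_{k+1}\ne s_k$, the entries at $s_{k+1}$ are unchanged, so
\[
  \Psi_{k+1}-\Psi_k\ge\omega\log(1-\alpha+\alpha q)-\log(q/\gamma).
\]
If $s_{k+1}=s_k$, then $q=\gamma$ and the largest entry at $s_k$ does not
increase. The same inequality therefore holds, and in this case it
is~\eqref{eq:loop}. In both cases,~\eqref{eq:tan} gives the first inequality
of~\eqref{eq:step}. The second follows from $\log x\ge(x-1)/x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}
The convex function $z^n-\alpha\gamma z-(1-\alpha)$ is negative at $0$ and
positive at $1$, so the root is unique. Apply Lemma~\ref{lem:pot} with
$y\equiv\gamma z$. Then $1-\alpha+\alpha y=z^n$, and~\eqref{eq:step} gives
$\Psi_k\ge k(n\omega-1)\log z$. Hence $\Lambda_k\ge z^k$.

For sharpness, number states and actions from zero. Let every action move $s$ to
$s+1$ modulo $|\calS|$, and follow the trajectory
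\[
  X_k=\bigl(k\bmod|\calS|,\ \lfloor k/|\calS|\rfloor\bmod|\calA|\bigr).
\]
It visits each pair once in every $n$ consecutive steps. Run~\eqref{eq:ql} with
zero rewards from $Q_0(X_j)=z^j$, $0\le j<n$. We claim that $Q_k(X_j)=z^j$ for
$k\le j<k+n$. If this holds at time $k$, then $V_{Q_k}(s_{k+1})=z^{k+1}$, because
$s_{k+1}\ne s_k$. The updated entry becomes
$(1-\alpha)z^k+\alpha\gamma z^{k+1}=z^{k+n}$, which proves the claim. Since
$\one\le z^{1-n}Q_0$, monotonicity and homogeneity give $\Lambda_k\le z^{k-n+1}$.

Finally, apply Lemma~\ref{lem:pot} with $y\equiv\gamma$. Then
$\Psi_k\ge-k(1-\gamma)/\gamma$ and $n\omega-1\ge n(1-\alpha)/(\alpha\gamma)$, so
$\log\Lambda_k\ge-\alpha k/((1-\alpha)nH)$. Using this on the trajectory above
and letting $k\to\infty$ gives $\log z\ge-\alpha/((1-\alpha)nH)$.\qed

\section{Proof of Theorem~\ref{thm:diam}}\label{app:diam}
\emph{Step 1: the MDP.} We combine a slow transition with a tree, in the spirit
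of the lower-bound instance of~\cite{jaksch}. Put $W:=\Delta_0-2t-1>1$. One state
is a gate $g$. The other $|\calS|-1$ states form an $|\calA|$-ary tree, filled
level by level, with root $o$ and height at most $t$. At $g$, every action moves
to $o$ with probability $1/W$ and otherwise stays. At a tree node, one action
leads to each child. The remaining actions are \emph{exits} and lead to $g$.

There are $(|\calS|-1)|\calA|-(|\calS|-2)=N$ exits. The diameter is at most
$(t+1)+W+t=\Delta_0$. Since $W+t+2\le\Delta_0$,
\begin{equation}\label{eq:tau0}
  N(H+W-1)\frac{W}{W+t+2}\ge\tau_0.
\end{equation}
We write $\chi:=1+W/(H-1)$.

\emph{Step 2: behavior policies.} By stationarity at $g$, the total mass of the
exits is $\sum_ad(g,a)/W\le1/W$. Some exit $(\bar s,\bar a)$ therefore has
$d(\bar s,\bar a)\le1/(NW)$, which proves the bound on $d_{\min}$.

Let $(\lambda,u)$ satisfy~\eqref{eq:feas}. At the gate, $\gamma P_{g,a}u\le u(g)$
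gives $u(g)\ge u(o)/\chi$. Along the path from $o$ to $\bar s$, we get
$u(o)\ge\gamma^tu(\bar s)$. At the exit, it follows that
\[
  1-\lambda NW\ge\frac{\gamma u(g)}{u(\bar s)}\ge\frac{\gamma^{t+1}(H-1)}{H+W-1}
  \ge\frac{H-t-2}{H+W-1},
\]
where we used $\gamma^{t+1}\ge1-(t+1)/H$. Thus
$1/\lambda\ge NW(H+W-1)/(W+t+1)$. Lemma~\ref{lem:cw} and~\eqref{eq:tau0} give (i).

\emph{Step 3: behavior rules.} In Lemma~\ref{lem:pot}, take $y=\chi$ at the gate,
$y=1/\chi$ at the exits, and $y=1$ elsewhere. An excursion consists of one step
from $g$ to $o$, at most $t$ steps down the tree, and one exit. By~\eqref{eq:step}
and $\log\gamma\ge-1/(H-1)$, it lowers $\Psi$ by at most
\[
  \frac{(\chi-1)^2}{\chi}+\frac{t+2}{H-1}.
\]
By~\eqref{eq:loop} and $\log(1-\alpha/H)\ge-\alpha/(H-1)$, a step from $g$ to $g$
lowers $\Psi$ by at most
\[
  \frac{1+\alpha(\chi-1)}{\chi(H-1)}.
\]
Incomplete excursions at the two ends contribute a bounded amount.

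Under any rule, each step starts an excursion with conditional probability at
most $1/W$. By the strong law for bounded martingale differences, almost surely
at most $k/W+o(k)$ excursions start in the first $k$ steps. Using
$(\chi-1)/W=1/(H-1)$, we obtain
\[
  \liminf_{k\to\infty}\frac{\Psi_k}k
  \ge-\frac1{H-1}\Bigl(\frac{\chi-1}\chi+\frac{t+2}W+\frac{1+\alpha(\chi-1)}\chi\Bigr)
  \ge-\frac{1+\alpha}{H-1}\cdot\frac{W+t+2}W.
\]
Each exit has weight at least $(1-\alpha)\chi/\alpha$, and each gate pair has
weight above $1$. So $\sum_i\omega(i)-1\ge N(1-\alpha)\chi/\alpha$. Since
$\chi(H-1)=H+W-1$, Lemma~\ref{lem:pot} and~\eqref{eq:tau0} give (ii).\qed

\section{Analysis of one phase}\label{app:phase}
We condition on the history at the start of a phase, count time from that moment,
and let $K$ be the length of the phase. Put $c_k(s):=\min_aC_k(s,a)$.

\begin{lemma}\label{lem:length}
On every sample path, $K\le\ell$.
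\end{lemma}
\begin{proof}
Let $\Phi_k:=\sum_iC_k(i)-\alpha c_k(s_k)$. Since $C_k(X_k)=c_k(s_k)$,
\[
  \Phi_{k+1}-\Phi_k=\alpha\bigl(1+c_k(s_{k+1})-c_{k+1}(s_{k+1})\bigr).
\]
If $s_{k+1}\ne s_k$, this equals $\alpha$. Otherwise the updated entry grows by
exactly $\alpha$, and the increment is at least $\alpha(1-\alpha)$. For $k<K$,
all entries are below $B$. Hence
$\alpha(1-\alpha)k\le\Phi_k\le(n-\alpha)B$, which gives $k\le\ell-1$.
\end{proof}

The next lemma converts the growth of a penalty table into contraction.

\begin{lemma}\label{lem:convert}
Let $p_0,p_1,\dots$ be any probability vectors on $\calS$. Starting from $G_0=0$
and $F_0=\one$, with $g_k(s):=\min_aG_k(s,a)$, define
\begin{align*}
  G_{k+1}(X_k)&=(1-\alpha)G_k(X_k)+\alpha(1+p_k^\top g_k),\\
  F_{k+1}(X_k)&=(1-\alpha)F_k(X_k)+\alpha\gamma\,p_k^\top V_{F_k}.
\end{align*}
If $\spn(g_k)\le\sigma$ for all $k<K$, then
$\|F_K\|_\infty\le\exp\bigl(-\min G_K/(H+\sigma)\bigr)$.
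\end{lemma}
\begin{proof}
The sequence $m_k:=\min G_k$ is nondecreasing. Put $T:=H+\sigma$ and
\[
  L(m,x):=e^{-m/T}\Bigl(1-\frac{x-m}T\Bigr).
\]
This function is affine and decreasing in $x$. It is nondecreasing in $m$ for
$m\le x$, because $\partial_mL=e^{-m/T}(x-m)/T^2$. For $x\le m+\sigma$, we have
$(1-\gamma)L(m,x)\ge e^{-m/T}/T$, that is, $\gamma L(m,x)\le L(m,x+1)$.

We show by induction that $F_k\le L(m_k,G_k)$ entrywise. Equality holds at $k=0$.
If the claim holds at $k<K$, then for every $s$,
\[
  \gamma V_{F_k}(s)\le\gamma L(m_k,g_k(s))\le L(m_k,1+g_k(s)).
\]
Since $L(m_k,\cdot)$ is affine,
$F_{k+1}\le L(m_k,G_{k+1})\le L(m_{k+1},G_{k+1})$. At time $K$, this yields
$0\le F_K\le e^{-m_K/T}\one$.
\end{proof}

When $p_k$ is the point mass at $s_{k+1}$, the two tables are $C_k$ and $U_k$.
From now on, $G_k$ and $F_k$ denote the tables for $p_k=P(\cdot\mid X_k)$ along
the realized trajectory. To compare the two cases, we filter the noise entrywise
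as in~\cite{tsitsiklis} and index it by visits as in~\cite{jin}.

\begin{lemma}\label{lem:noise}
Let $\xi_k$ be determined by the history up to $s_{k+1}$ and have mean zero given
the history up to $a_k$. Define its filter by $Y_0=0$ and
$Y_{k+1}(X_k)=(1-\alpha)Y_k(X_k)+\alpha\xi_k$. For $\iota>0$, each bound below
holds for all $i$ and all $k\le K$ with probability at least
$1-2n\ell e^{-\iota}$.
\begin{enumerate}[(a)]
\item If $\xi_k$ conditionally lies in an interval of length $R$, then
$|Y_k(i)|\le R\sqrt{\alpha\iota/2}$.
\item If $|\xi_k|\le R$ and its conditional variance is at most $v(X_k)$, then
$|Y_k(i)|\le\sqrt{2\alpha\iota v(i)}+\frac23\alpha\iota R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi^{(l)}$ be the noise at the $l$th visit to $i$ in the phase, and zero if
there is no such visit. Visit times are stopping times, so these are martingale
differences. After $j$ visits, the entry $Y(i)$ equals
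$\sum_{l\le j}\alpha(1-\alpha)^{j-l}\xi^{(l)}$. For fixed $j$, the weights are
deterministic, each is at most $\alpha$, and their squares sum to at most
$\alpha$.

By the Azuma--Hoeffding inequality, a martingale whose increments have
conditional ranges $R_l$ exceeds $(\iota\sum_lR_l^2/2)^{1/2}$ in absolute value
with probability at most $2e^{-\iota}$. By Freedman's
inequality~\cite{freedman}, the same holds with threshold
$\sqrt{2v\iota}+2R'\iota/3$ when the increments are bounded by $R'$ and their
conditional variances sum to at most $v$. Take a union bound over $i$ and
$1\le j\le\ell$.
\end{proof}

\begin{lemma}\label{lem:good}
For all $k\le K$, we have $\spn(g_k)\le\Delta$ and $\spn(G_k)\le\Delta+1$. If
$\eta:=B\sqrt{\alpha\iota/2}\le1/4$, then with probability at least
$1-2n\ell e^{-\iota}$,
\begin{equation}\label{eq:good}
  \max_{k\le K}\|C_k-G_k\|_\infty\le2\eta B
  \qquad\text{and}\qquad\min G_K\ge B-2\eta B-\Delta-1.
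\end{equation}
\end{lemma}
\begin{proof}
If $G_k\le\one+Pg_k$, then $G_k\le G_{k+1}\le\one+Pg_k\le\one+Pg_{k+1}$. By
induction, $g_k(s)\le G_k(s,a)\le1+P_{s,a}g_k$ for all $k,s,a$.
Lemma~\ref{lem:span} gives both span bounds.

Let $Y_k$ be the filter of $c_k(s_{k+1})-P_{X_k}c_k$. Since $0\le c_k<B$ for
$k<K$, Lemma~\ref{lem:noise}(a) gives $\|Y_k\|_\infty\le\eta$ for all $k\le K$,
with the stated probability. The table $Z_k:=C_k-Y_k$ obeys
\[
  Z_{k+1}(X_k)=(1-\alpha)Z_k(X_k)+\alpha(1+P_{X_k}c_k).
\]
Suppose that $|Z_k-G_k|\le\eta G_k$, which holds at $k=0$. Then
$|C_k-G_k|\le\eta(G_k+\one)$. Taking minima over actions gives
$|c_k-g_k|\le\eta(g_k+\one)$, and so $|Z_{k+1}-G_{k+1}|\le\eta G_{k+1}$.

Thus $|C_k-G_k|\le\eta(G_k+\one)$ throughout the phase. The entries of $C_k$ are
at most $B+1$, so those of $G_k+\one$ are at most $(B+2)/(1-\eta)\le2B$. This
proves the first part of~\eqref{eq:good}. The second follows from
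$\max C_K\ge B$ and $\spn(G_K)\le\Delta+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
Take $\iota=2\alpha^{-1/6}$, so that $\eta=\alpha^{1/4}$ and
$\eta B=\alpha^{1/12}$. Put $\sigma:=\Delta+4\eta B$ and
$\delta_0:=2n\ell e^{-\iota}$. As $\alpha\downarrow0$, we have $B\to\infty$,
$\sigma\to\Delta$ and $\delta_0\to0$. We may therefore assume $\eta\le1/4$,
$B\ge4+\sigma$ and $\delta_0<1$.

Call a phase good if~\eqref{eq:good} holds. In a good phase,
$\spn(c_k)\le\sigma$ and $\min C_K\ge B-1-\sigma$. Apply
Lemma~\ref{lem:convert} to $C_k$ and $U_k$. By Lemma~\ref{lem:lip}, the
Q-learning map of that phase has Lipschitz constant at most
$\exp(-(B-1-\sigma)/(H+\sigma))$. All other steps are nonexpansive.

Each phase is good with conditional probability at least $1-\delta_0$. By the
strong law for bounded martingale differences, the good phases almost surely have
lower density at least $1-\delta_0$. At least $\lfloor k/\ell\rfloor$ phases are
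complete by time $k$. Therefore
\[
  \limsup_{k\to\infty}\frac1k\log\Lambda_k
  \le-(1-\delta_0)(1-\alpha)\Bigl(1-\frac{1+\sigma}B\Bigr)\frac{\alpha}{n(H+\sigma)}.
\]
Since $H+\sigma\le(1+4\eta B)(H+\Delta)$, the claim follows, uniformly in
$\gamma$.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Put $x_k:=Q_k-Q^*$. Consider a phase that starts with $\|x_0\|_\infty\le E$,
where $E\ge\varepsilon$. We show that $\|x_K\|_\infty\le E/2$ with conditional
probability at least $1-6n\ell e^{-\iota}=1-\delta/J$. Applying this with
$E=H,H/2,\dots,H/2^{J-1}$ proves the error bound. Define
\[
  \Gamma:=\min\{H,\Delta\}\ge1,\qquad\theta:=\sqrt{\alpha\iota/\Gamma},\qquad
  \zeta:=H\theta\Gamma\le\varepsilon/60.
\]

\emph{Step 1: a variance bound.} We have
$V^*(s)\ge\gamma P_{s,a}V^*\ge P_{s,a}V^*-1$. Lemma~\ref{lem:span}, applied to
$-V^*$, and $0\le V^*\le H$ show that $w:=V^*-\min V^*$ takes values in
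$[0,\Gamma]$. Let
\[
  \gap(s,a):=V^*(s)-Q^*(s,a)\ge0,\qquad v(s,a):=P_{s,a}w^2-(P_{s,a}w)^2.
\]
The Bellman equation gives $w(s)-P_{s,a}w\le\gap(s,a)+1$. By convexity of the
square, $(P_{s,a}w)^2\ge w(s)^2-2\Gamma(\gap(s,a)+1)$. Since also
$(1-\gamma)P_{s,a}w^2\le\Gamma$, we obtain a Bellman inequality for the variance,
similar to the one in~\cite{azar}:
\begin{equation}\label{eq:var}
  v(s,a)\le\gamma P_{s,a}w^2-w(s)^2+2\Gamma\gap(s,a)+3\Gamma.
\end{equation}

\emph{Step 2: the noise.} Let $Y_k'$ and $Y_k''$ be the filters of
\begin{align*}
  \xi_k'&:=r_{k+1}+\gamma V^*(s_{k+1})-Q^*(X_k),\\
  \xi_k''&:=\gamma\bigl[(V_{Q_k}-V^*)(s_{k+1})-P_{X_k}(V_{Q_k}-V^*)\bigr]\,
  \mathbb{I}\{\|x_k\|_\infty\le2E\}.
\end{align*}
The first noise is bounded by $2\Gamma$ and has conditional variance at most
$\frac12+2v(X_k)$. The second has conditional range at most $4E$. We use
Lemma~\ref{lem:noise} together with $\sqrt{2\Gamma b}\le\Gamma+b/2$ for $b\ge0$
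and $\theta\Gamma\le1/60$. With probability at least $1-4n\ell e^{-\iota}$, for
all $i$ and $k\le K$,
\begin{equation}\label{eq:Y}
  |Y_k'(i)|\le\theta(v(i)+2\Gamma)\le3\zeta,\qquad|Y_k''(i)|\le3\zeta E/H.
\end{equation}
The condition $\alpha\iota\le1/(8B^2)$ means $\eta\le1/4$. By
Lemma~\ref{lem:good}, with probability at least $1-2n\ell e^{-\iota}$,
\[
  \min G_K\ge B/2-\Delta-1\ge\tfrac32(H+\Delta).
\]
Lemma~\ref{lem:convert} with $\sigma=\Delta$ then gives
$\|F_K\|_\infty\le e^{-3/2}<1/4$. We work on the intersection of these events.

\emph{Step 3: comparison.} Put $Y_k:=Y_k'+Y_k''$, $Z_k:=x_k-Y_k$, and
\[
  \phi(s):=5\zeta+3\zeta E+\theta(\Gamma^2-w(s)^2)\in[0,\,6\zeta+3\zeta E].
\]
From~\eqref{eq:var},~\eqref{eq:Y} and $2\theta\Gamma\le1$,
\begin{equation}\label{eq:phi}
  \gamma P_{s,a}\phi+|Y_k(s,a)|\le\phi(s)+\gap(s,a).
\end{equation}
We claim that $|Z_k|\le EF_k+\gamma P\phi$ for all $k\le K$. This holds at $k=0$.
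Whenever it holds,
\begin{equation}\label{eq:x}
  \|x_k\|_\infty\le E\|F_k\|_\infty+9\zeta+6\zeta E\le E\|F_k\|_\infty+E/4.
\end{equation}
Suppose that it holds at some $k<K$. Since $\|F_k\|_\infty\le1$, the indicator in
$\xi_k''$ equals one, and so
\[
  Z_{k+1}(X_k)=(1-\alpha)Z_k(X_k)+\alpha\gamma P_{X_k}(V_{Q_k}-V^*).
\]
We have $(V_{Q_k}-V^*)(s)=\max_a\{x_k(s,a)-\gap(s,a)\}$, and some action has gap
zero. Together with~\eqref{eq:phi}, this gives
\[
  |(V_{Q_k}-V^*)(s)|\le\max_a\{|x_k(s,a)|-\gap(s,a)\}\le EV_{F_k}(s)+\phi(s).
\]
Substitution proves the claim at $k+1$. At time $K$,~\eqref{eq:x} yields
$\|x_K\|_\infty\le E/2$.

\emph{Step 4: the number of steps.} Lemma~\ref{lem:length} bounds it by $J\ell$.
For $B=5(H+\Delta)$, the step-size condition can be met with
$1/\alpha=\widetilde O(H^2\Gamma/\varepsilon^2+(H+\Delta)^2)$. Since
$(H+\Delta)\Gamma\le2H\Delta$ and $H^3\le\Delta H^3/\varepsilon^2$, we get
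$J\ell=\widetilde O(n\Delta H^3/\varepsilon^2+n\Delta^3)$.\qed

\end{document}
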